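# Regularization and discretization error estimates for group-sparse optimal control of ODEs with singular arcs of order one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schneider and Wachsmuth proved stability and Euler error estimates for convex linear-quadratic control problems with group sparsity under a measure condition on the switching function. This condition excludes singular arcs, and the rates deteriorate with its exponent. For a positive sparsity weight and sufficiently smooth data, we show that it is needed only near those switching or singular times at which the strict generalized Legendre–Clebsch condition fails. If there are no such times, the switching function is Lipschitz stable, whatever the switching structure. If, in addition, the control bound is constant and a nondegeneracy condition holds at the final time, the Euler controls converge in $L^1$ with order $h+\sqrt\alpha$. Here $h$ is the mesh size and $\alpha$ the regularization parameter. Examples show that this order is sharp and that the terminal condition cannot be omitted.

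**Mathematics Subject Classification.** 49K40, 49M25, 49N10.

**Keywords and phrases.** Group sparsity, singular arcs, stability, Euler discretization, Kato's inequality.

## 1. Introduction

This paper is concerned with the problem

$$
\begin{aligned}
\text{Minimize}\quad&\tfrac12x(T)^\top Qx(T)+q^\top x(T)+\int_0^T\Big\{\tfrac12x^\top Wx+w^\top x+r^\top u+\tfrac\alpha2|u|^2+\beta|u|\Big\}\,\mathrm dt\\
\text{such that}\quad&\dot x=Ax+Bu+b,\quad x(0)=x_0,\quad |u|\le u_b\quad\text{a.e. in }I:=[0,T].
\end{aligned}\tag{P}
$$

Here $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, $\alpha\ge0$, $\beta>0$, and $|\cdot|$ is the Euclidean norm. Let $u^*$ solve (P) with $\alpha=0$, and let $\sigma^*$ be its switching function. All components of $u^*$ vanish where $|\sigma^*|<\beta$, and $|u^*|=u_b$ where $|\sigma^*|>\beta$. An interval on which $|\sigma^*|=\beta$ is a singular arc.

Schneider and Wachsmuth [16, Thms. 4.9 and 5.1] assume

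$$
\operatorname{meas}\{t\in I:\ ||\sigma^*(t)|-\beta|\le\tau\}\le C\tau^\kappa\qquad\text{for all }\tau>0.\tag{1.1}
$$

For $\kappa\in(0,1]$ they obtain

$$
\|u-u^*\|_{L^1}\lesssim\varepsilon^\kappa,\qquad\|\sigma-\sigma^*\|_{L^\infty}\lesssim\varepsilon^{(1+\kappa)/2},\tag{1.2}
$$

where $\varepsilon=\alpha+\|p\|$ for a perturbation $p$ of the data and $\varepsilon=\alpha+h$ for the Euler scheme.

Related estimates for bang-bang or bang-off-bang controls with polyhedral constraints are given in [2–4, 15]. Nonlinear affine problems are treated in [7, 14] under growth conditions in $L^1$. These theories give $L^1$-stability of the control under bounded perturbations, a property that is tied to the bang-bang structure [8].

Less is known for singular arcs. The closest results are due to Felgenhauer, who proved Lipschitz stability in $L^1$ [9] and first-order convergence of a discretization [10]. They allow nonlinear dynamics, but concern a scalar control with bang-singular-bang structure. For the regularization error under box constraints, [17, 18] combine a measure condition on part of the domain with a source condition for $u^*$ on the rest.

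We borrow this splitting of the domain. On a compact set $K\subset I$ we replace (1.1) by

$$
W(t)B(t)\sigma^*(t)\ne0.\tag{1.3}
$$

This is the strict generalized Legendre–Clebsch condition for (P); compare [1] for problems with a pure $L^1$-cost. Our results are as follows.

- Suppose that (1.1) holds outside $K$, that (1.3) holds on $K$, and that $B,r$ are $C^{1,1}$ near $K$. Then the estimate for $\sigma$ in (1.2) holds on $I$, and the one for $u$ holds on $I\setminus K$ (Theorem 4.6). The case $K=\emptyset$ is (1.2).
- If the data have one more derivative near $K$, we estimate the control on all of $I$, both for perturbations that are regular near $K$ (Theorem 4.9) and for the Euler scheme with constant $u_b$ (Theorem 5.2).
- In particular, let the data be smooth, let $u_b$ be constant, and let $B^\top WB$ and $B(T)^\top QB(T)$ be positive definite. Then, with no assumption on the solution,
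$$
\|\sigma_h^\alpha-\sigma^*\|_{L^\infty}\lesssim h+\alpha,\qquad\|u_h^\alpha-u^*\|_{L^1}\lesssim h+\sqrt\alpha
$$
(Corollary 5.3). For these problems and $\alpha=0$, (1.2) gives the order $h^\kappa$, where $\kappa$ may be arbitrarily small, and it does not apply if there is a singular arc.

The proofs rest on the fact that $|\sigma^*|$ solves a scalar monotone second-order equation near $K$. We use Goh's transformation [11], Kato's inequality [12] in the manner of Brezis and Strauss [6], and a duality argument with a secant coefficient, as known from pointwise estimates for monotone elliptic problems [13].

Sections 2 and 3 contain the setting and the optimality conditions. Stability is proved in Section 4, and the Euler scheme is analyzed in Section 5. Section 6 presents examples.

## 2. Notation and standing assumptions

### 2.1. Notation

The norm of $L^s(I)$ is denoted by $\|\cdot\|_s$, and $\operatorname{sgn}0=0$. The constants hidden in $\lesssim$ and $O(\cdot)$ depend only on the data and on the quantities fixed in the assumptions. In particular, they are independent of $\alpha$, $p$ and $h$.

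### 2.2. Standing assumptions

As in [16], the functions $A,B,b,W,w,r$ are Lipschitz on $I$, the matrices $Q$ and $W(t)$ are symmetric and positive semidefinite, and $u_b$ is measurable, bounded and positive. The weight $\beta>0$ is fixed; see Example 6.4 for $\beta=0$.

A perturbation is a tuple $p=(p_b,p_q,p_w,p_r)$ with

$$
\|p\|:=\|p_b\|_1+|p_q|+\|p_w\|_1+\|p_r\|_\infty<\infty.
$$

Problem $(\mathrm P_p^\alpha)$ arises from (P) by adding these entries to $b,q,w,r$, respectively.

## 3. Optimality conditions

By [16, Thms. 3.1, 3.4 and 4.5], problem $(\mathrm P_p^\alpha)$ has a solution. A feasible pair $(x,u)$ is optimal if and only if, for a.a. $t$,

$$
u(t)\ \text{ minimizes }\ \sigma(t)^\top v+\beta|v|+\tfrac\alpha2|v|^2\ \text{ over }|v|\le u_b(t),\tag{3.1}
$$

where

$$
\sigma=B^\top\lambda+r+p_r,\qquad-\dot\lambda=A^\top\lambda+Wx+w+p_w,\qquad\lambda(T)=Qx(T)+q+p_q.
$$

We fix a solution $(x^*,u^*,\lambda^*,\sigma^*)$ for $\alpha=0$, $p=0$. Unstarred symbols refer to an arbitrary solution of $(\mathrm P_p^\alpha)$. We write $\nu=|u|$, $\nu^*=|u^*|$, $\delta u=u-u^*$, $\delta\nu=\nu-\nu^*$, and so on. Throughout, $\varepsilon\in(0,1]$ is a number with

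$$
\alpha+\|p\|\le\varepsilon.
$$

**Lemma 3.1.** *Almost everywhere in $I$ we have*

$$
u=-\frac{\nu\,\sigma}{\max\{|\sigma|,\beta\}},\qquad(|\sigma|-\beta-\alpha\nu)(\nu-\nu')\ge0\quad\text{for all }\nu'\in[0,u_b],\tag{3.2}
$$

$$
\delta\nu\,(|\sigma|-|\sigma^*|-\alpha\nu)\ge0,\tag{3.3}
$$

$$
\delta\sigma^\top\delta u+||\sigma^*|-\beta|\,|\delta\nu|\le\alpha u_b|\delta\nu|,\tag{3.4}
$$

$$
|\delta\nu|\le|\delta u|\le|\delta\nu|+\beta^{-1}u_b|\delta\sigma|.\tag{3.5}
$$

*Proof.* Minimize in (3.1) first over the direction and then over the length of $v$. This gives (3.2), since $\nu>0$ forces $|\sigma|\ge\beta$.

For the reference solution, (3.2) yields $(\beta-|\sigma^*|)\delta\nu\ge0$. Adding (3.2) with $\nu'=\nu^*$ gives (3.3). Inequality (3.4) is the difference of

$$
\sigma^\top\delta u+\beta\,\delta\nu\le\tfrac\alpha2\big((\nu^*)^2-\nu^2\big)\le\alpha u_b|\delta\nu|
$$

and

$$
(\sigma^*)^\top\delta u+\beta\,\delta\nu\ge(\beta-|\sigma^*|)\delta\nu=||\sigma^*|-\beta|\,|\delta\nu|.
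$$

Finally, $s\mapsto s/\max\{|s|,\beta\}$ has Lipschitz constant $1/\beta$, which proves (3.5). □

For $f\in L^1(I;\mathbb R^n)$, define $y=Yf$ and $\zeta=Zf$ by

$$
\dot y=Ay+f,\quad y(0)=0,\qquad-\dot\zeta=A^\top\zeta+Wy,\quad\zeta(T)=Qy(T).
$$

With $y_i=Yf_i$, integration by parts gives

$$
\int_If_1^\top Zf_2\,\mathrm dt=y_1(T)^\top Qy_2(T)+\int_Iy_1^\top Wy_2\,\mathrm dt.
$$

Thus $Z$ is symmetric and positive semidefinite. Setting $E(f):=(\int_If^\top Zf\,\mathrm dt)^{1/2}$, we have

$$
\|Zf\|_\infty\lesssim|Qy(T)|+\|Wy\|_1\lesssim E(f).\tag{3.6}
$$

**Lemma 3.2.** *For $f=B\,\delta u$ we have*

$$
\|\delta x-Yf\|_\infty+\|\delta\lambda-Zf\|_\infty+\|\delta\sigma-B^\top Zf\|_\infty\lesssim\varepsilon,\tag{3.7}
$$

$$
E(f)^2\lesssim\varepsilon\|\delta u\|_1,\qquad\|\delta\sigma\|_\infty^2\lesssim\varepsilon.\tag{3.8}
$$

*Proof.* Gronwall's lemma gives (3.7). The first bound in (3.8) follows from (3.7) and the integral of (3.4). The second then follows from (3.6) and (3.7), because $\delta u$ is bounded. □

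## 4. Stability with respect to perturbations

### 4.1. Estimates for the linear system

The following assumption is in force throughout Sections 4 and 5.

**Assumption 4.1.** There are a compact, possibly empty, set $K\subset I$ and numbers $C>0$, $\kappa\in(0,1]$ such that

- (a) $\operatorname{meas}\{t\in I\setminus K:\ ||\sigma^*(t)|-\beta|\le\tau\}\le C\tau^\kappa$ for all $\tau>0$;
- (b) $W(t)B(t)\sigma^*(t)\ne0$ for all $t\in K$;
- (c) $B$ and $r$ are $C^{1,1}$ in a neighborhood of $K$ relative to $I$.

We record a possible degeneracy at the final time by

$$
\theta:=\begin{cases}1&\text{if }T\in K\text{ and }QB(T)\sigma^*(T)=0,\\0&\text{otherwise.}\end{cases}
$$

Fix $\rho>0$ so small that (b) and (c) hold on $\hat K:=\{t\in I:\operatorname{dist}(t,K)\le\rho\}$, and that $T\in\hat K$ only if $T\in K$. The set $\hat K$ has finitely many components, and each is a closed interval of positive length. Let $\Gamma$ be the set of their endpoints, with $T$ removed if $\theta=1$. On $\hat K$ we put

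$$
e:=\sigma^*/|\sigma^*|,\qquad g:=Be,\qquad a:=g^\top Wg.
$$

The functions $|\sigma^*|$ and $a$ have positive lower bounds on $\hat K$. The adjoint equation shows that $\lambda^*\in C^{1,1}(I)$, and hence $g\in C^{1,1}(\hat K)$. For $\eta\in L^1(K)$, both $\eta$ and $g\eta$ are extended by zero.

The first lemma is a localized form of Goh's transformation.

**Lemma 4.2.** *Let $f=g\eta+f_0$ with $\eta\in L^1(K)$ and $f_0\in L^1(I;\mathbb R^n)$. Then $y=Yf$ satisfies*

$$
|y(t)|\lesssim|W(t)y(t)|+E(f)+\|f_0\|_1\quad\text{for all }t\in I,\tag{4.1}
$$

$$
\|y\|_1+\sum_{t\in\Gamma}|y(t)|\lesssim E(f)+\|f_0\|_1.\tag{4.2}
$$

*Proof.* Let $\chi=\max\{0,1-\operatorname{dist}(\cdot,K)/\rho\}$. Define $\Pi=\mathrm{Id}-\chi a^{-1}gg^\top W$ on $\hat K$ and $\Pi=\mathrm{Id}$ elsewhere. Then $\Pi$ is Lipschitz on $I$, and $\Pi g=0$ on $K$. Therefore $\tilde y=\Pi y$ satisfies

$$
\dot{\tilde y}=(\dot\Pi+\Pi A)y+\Pi f_0,\qquad\tilde y(0)=0,\qquad|y-\tilde y|\lesssim\chi|Wy|.
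$$

Gronwall's lemma and (3.6) give $\|\tilde y\|_\infty\lesssim E(f)+\|f_0\|_1$. This proves (4.1) and the bound for $\|y\|_1$.

We have $y(0)=0$. At the points of $\Gamma\cap(0,T)$, the function $\chi$ vanishes, so $y=\tilde y$ there. If $T\in\Gamma$, then $Qg(T)\ne0$ and $y(T)=\tilde y(T)+s\,g(T)$ for some $s\in\mathbb R$. Applying $Q$ gives $|s|\lesssim|Qy(T)|+|\tilde y(T)|$, and (3.6) completes the proof. □

Next we recall Kato's inequality in the form needed below.

**Lemma 4.3.** *Let $J=[\tau_0,\tau_1]$, $\psi\in W^{2,1}(J)$ and $\omega\in L^1(J)$ with $\omega\psi\ge0$ a.e. Then*

$$
\int_J|\omega|\,\mathrm dt\le\int_J|\ddot\psi-\omega|\,\mathrm dt+\big[\operatorname{sgn}(\psi)\,\dot\psi\big]_{\tau_0}^{\tau_1}.
$$

*Proof.* We have $|\omega|\le|\ddot\psi-\omega|+\operatorname{sgn}(\psi)\ddot\psi$ a.e. On $\{\psi\ne0\}$ this follows from the sign condition, and on $\{\psi=0\}$ from $\ddot\psi=0$ a.e. Integration by parts gives

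$$
\int_J\tanh(k\psi)\,\ddot\psi\,\mathrm dt\le\big[\tanh(k\psi)\,\dot\psi\big]_{\tau_0}^{\tau_1}.
$$

Now let $k\to\infty$. □

**Lemma 4.4.** *In the situation of Lemma 4.2, suppose that $\eta\,g^\top Zf\le0$ a.e. in $K$. Then $\|\eta\|_1\lesssim\|f_0\|_1$.*

*Proof.* Let $y=Yf$ and $\zeta=Zf$. The sign condition gives $E(f)^2\le\|f_0\|_1\|\zeta\|_\infty$. By (3.6) and (4.2),

$$
E(f)+\|\zeta\|_\infty+\|y\|_1+\sum_{t\in\Gamma}|y(t)|\lesssim\|f_0\|_1.
$$

On a component of $\hat K$, the function $\psi=-g^\top\zeta$ satisfies

$$
\dot\psi=(Ag-\dot g)^\top\zeta+g^\top Wy.
$$

The coefficients on the right are Lipschitz. Hence $\psi\in W^{2,1}$ and

$$
|\dot\psi|\lesssim|y|+|\zeta|,\qquad|\ddot\psi-a\eta|\lesssim|y|+|\zeta|+|f_0|.
$$

Apply Lemma 4.3 with $\omega=a\eta$. The integral on the right and the boundary terms at points of $\Gamma$ are $O(\|f_0\|_1)$. If $\theta=1$, then $\psi(T)=-g(T)^\top Qy(T)=0$, so the boundary term at $T$ vanishes. □

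For perturbed solutions, this sign condition holds only up to an error of size $\varepsilon$. The next lemma restores it exactly. The correction need not be small in $L^1$, but its effect on the adjoint state is of order $\varepsilon$.

**Lemma 4.5.** *Let $\eta,\xi\in L^\infty(K)$ and $\tau>0$ satisfy $\eta\xi\le\tau|\eta|$ a.e. Then there is $\eta_1\in L^2(K)$ with*

$$
\|Z(g\eta_1)\|_\infty\lesssim\tau,\qquad(\eta-\eta_1)\big(\xi-g^\top Z(g\eta_1)\big)\le0\quad\text{a.e. in }K.
$$

*The constant does not depend on $\eta$, $\xi$ or $\tau$.*

*Proof.* Let $\pi=2\tau\operatorname{sgn}\eta$. Put $d=\eta/(\pi-\xi)$ where $\eta\ne0$, and $d=0$ elsewhere. Since $\eta(\pi-\xi)\ge\tau|\eta|$, we have

$$
0\le d\le|\eta|/\tau,\qquad\eta=d(\pi-\xi).
$$

The operator $G\omega=g^\top Z(g\omega)$ is bounded, symmetric and positive semidefinite on $L^2(K)$. Hence

$$
R:=d^{1/2}\big(\mathrm{Id}+d^{1/2}Gd^{1/2}\big)^{-1}d^{1/2}
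$$

is well defined and symmetric, and $R\varphi=d(\varphi-GR\varphi)$ for all $\varphi\in L^2(K)$. Set $\eta_1=R\pi$. Then $\eta-\eta_1=-d(\xi-G\eta_1)$, which gives the asserted sign.

For arbitrary $f_0\in L^1(I;\mathbb R^n)$, let $\omega=-R(g^\top Zf_0)$. Then $\omega=-d\,g^\top Z(g\omega+f_0)$. Lemma 4.4 yields $\|\omega\|_1\lesssim\|f_0\|_1$, with a constant independent of $d$. By the symmetry of $Z$ and $R$,

$$
\Big|\int_If_0^\top Z(g\eta_1)\,\mathrm dt\Big|=\Big|\int_K(R\pi)\,g^\top Zf_0\,\mathrm dt\Big|=\Big|\int_K\pi\omega\,\mathrm dt\Big|\lesssim\tau\|f_0\|_1.
$$

Taking the supremum over $\|f_0\|_1\le1$ finishes the proof. □

### 4.2. Stability under general perturbations

**Theorem 4.6.** *Let Assumption 4.1 hold. Then $u^*$ is the unique optimal control for $\alpha=0$, $p=0$. If $\varepsilon$ is sufficiently small and $\alpha+\|p\|\le\varepsilon$, every solution of $(\mathrm P_p^\alpha)$ satisfies*

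$$
\begin{aligned}
\|\sigma-\sigma^*\|_\infty+\|\lambda-\lambda^*\|_\infty&\lesssim\varepsilon^{(1+\kappa)/2},\\
\|u-u^*\|_{L^1(I\setminus K)}&\lesssim\varepsilon^\kappa,\\
\|x-x^*\|_\infty&\lesssim\varepsilon^\kappa+\varepsilon^{1/2}.
\end{aligned}\tag{4.3}
$$

*Proof.* Let $f=B\,\delta u$, $y=Yf$ and $\zeta=Zf$.

*Step 1: Splitting the error.* By (3.8), $|\sigma|$ is bounded away from zero on $\hat K$ for small $\varepsilon$. There, (3.2) gives

$$
\delta u=-\delta\nu\,e+v,\qquad v:=-\nu\Big(\frac\sigma{|\sigma|}-\frac{\sigma^*}{|\sigma^*|}\Big).
$$

The map $s\mapsto s/|s|$ is monotone, and it is Lipschitz away from the origin. Therefore

$$
|v|\lesssim|\delta\sigma|,\qquad v^\top\delta\sigma\le0.\tag{4.4}
$$

Taylor expansion, (3.7) and (3.8) show that

$$
|\sigma|-|\sigma^*|=e^\top\delta\sigma+O(|\delta\sigma|^2)=g^\top\zeta+O(\varepsilon)\quad\text{a.e. in }\hat K.\tag{4.5}
$$

Put $\eta=-\delta\nu$ on $K$. Then $f=g\eta+f_0$, where $f_0=Bv$ on $K$ and $f_0=B\,\delta u$ on $I\setminus K$. By (3.3) and (4.5), $\eta\,g^\top\zeta\le c\,\varepsilon|\eta|$ a.e. in $K$ for some constant $c>0$.

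*Step 2: Correction.* Let $\eta_1$ be given by Lemma 4.5 with $\xi=g^\top\zeta$ and $\tau=c\varepsilon$. Set $f_2=g(\eta-\eta_1)+f_0$ and $\zeta_2=Zf_2$. Then

$$
\|\zeta-\zeta_2\|_\infty\lesssim\varepsilon,\qquad(\eta-\eta_1)\,g^\top\zeta_2\le0\quad\text{a.e. in }K.\tag{4.6}
$$

Write $s=\|\delta\sigma\|_\infty+\|\delta\lambda\|_\infty$ and $X=\|\delta\nu\|_{L^1(I\setminus K)}$. By (3.6), (3.7) and (4.6),

$$
s\lesssim E(f_2)+\varepsilon,\qquad B^\top\zeta_2=\delta\sigma+O(\varepsilon).
$$

Using (4.6), and then (4.4), (3.4) and (3.5), we find

$$
\begin{aligned}
E(f_2)^2&\le\int_Kv^\top B^\top\zeta_2\,\mathrm dt+\int_{I\setminus K}\delta u^\top B^\top\zeta_2\,\mathrm dt\\
&\le-\int_{I\setminus K}||\sigma^*|-\beta|\,|\delta\nu|\,\mathrm dt+O\big(\varepsilon(s+X)\big).
\end{aligned}
$$

*Step 3: The measure condition.* We argue as in [16, 18]. For every $\tau>0$, the last integral is at least $\tau(X-C\|u_b\|_\infty\tau^\kappa)$. If $X>0$, the choice $\tau^\kappa=X/(2C\|u_b\|_\infty)$ bounds it below by a positive multiple of $X^{1+1/\kappa}$. Hence

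$$
s^2+X^{1+1/\kappa}\lesssim\varepsilon(s+X)+\varepsilon^2.
$$

Young's inequality gives $s^2+X^{1+1/\kappa}\lesssim\varepsilon^{1+\kappa}$. With (3.5) and (4.4), this proves the first two estimates in (4.3), as well as

$$
\|f_0\|_1\lesssim\varepsilon^\kappa.\tag{4.7}
$$

*Step 4: The state.* Lemma 4.4, (4.6) and (4.7) give $\|\dot\zeta_2\|_\infty\lesssim\|f_2\|_1\lesssim\varepsilon^\kappa$. Since $f$ is uniformly bounded, $\dot\zeta=-A^\top\zeta-Wy$ is uniformly Lipschitz. For $t\in I$, choose $t'\in I$ with $|t'-t|=\sqrt\varepsilon$. Then, by (4.6),

$$
|\dot\zeta(t)|\lesssim\frac{|\zeta(t')-\zeta(t)|}{\sqrt\varepsilon}+\sqrt\varepsilon\lesssim\varepsilon^\kappa+\sqrt\varepsilon.
$$

Moreover, $\|\zeta\|_\infty\lesssim E(f)\lesssim\sqrt\varepsilon$. Thus $\|Wy\|_\infty\lesssim\varepsilon^\kappa+\sqrt\varepsilon$, and the third estimate follows from (4.1), (4.7) and (3.7).

If $\alpha=0$ and $p=0$, we may let $\varepsilon\to0$. Then $\delta x=0$ and $\delta\sigma=0$, and $\delta u=0$ outside $K$. On $K$ we obtain $0=B\,\delta u=-g\,\delta\nu$, so $\delta u=0$ there as well. □

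### 4.3. Stability of the control on the whole interval

On a singular arc, smallness of $\|p\|$ does not imply smallness of $\|\delta u\|_1$; see Example 6.2. We therefore require more regularity.

**Assumption 4.7.** In a neighborhood of $K$ relative to $I$, the functions $B,r$ are $C^{2,1}$, the functions $A,W,w$ are $C^{1,1}$, and $u_b$ is Lipschitz.

We decrease $\rho$ so that this holds on $\hat K$. There, the functions

$$
L=\dot B^\top-B^\top A^\top,\qquad M=B^\top W,\qquad\gamma=\dot r-B^\top w
$$

are $C^{1,1}$. For $z=(x,\lambda)$ define

$$
\begin{aligned}
S_0(t,z)&=B^\top\lambda+r,\qquad S_1(t,z)=L\lambda-Mx+\gamma,\\
S_2(t,z)&=\dot L\lambda-\dot Mx+\dot\gamma-L(A^\top\lambda+Wx+w)-M(Ax+b).
\end{aligned}
$$

These maps are Lipschitz on bounded sets. Along $z^*=(x^*,\lambda^*)$ we have

$$
\sigma^*=S_0,\qquad\dot\sigma^*=S_1,\qquad\ddot\sigma^*=S_2-MBu^*.\tag{4.8}
$$

The first two derivatives of the length of a nonvanishing curve $\sigma$ are $V(\sigma,\dot\sigma)$ and $F(\sigma,\dot\sigma,\ddot\sigma)$, where

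$$
V(s_0,s_1)=\frac{s_0^\top s_1}{|s_0|},\qquad F(s_0,s_1,s_2)=\frac{s_0^\top s_2+|s_1|^2-V(s_0,s_1)^2}{|s_0|}.
$$

For $u=-\nu s_0/|s_0|$ we have

$$
F(s_0,s_1,s_2-MBu)=F(s_0,s_1,s_2)+\nu\,\frac{s_0^\top B^\top WBs_0}{|s_0|^2}.\tag{4.9}
$$

The next lemma is an analogue of the BV regularity for obstacle problems in [5].

**Lemma 4.8.** *Under Assumptions 4.1 and 4.7, the function $\phi^*=|\sigma^*|$ satisfies*

$$
\ddot\phi^*=a\nu^*+F^*\quad\text{a.e. in }\hat K\tag{4.10}
$$

*with a Lipschitz function $F^*$. Moreover, $\nu^*$ and $u^*$ have bounded variation on $\hat K$.*

*Proof.* Equation (4.10) follows from (4.8) and (4.9), with $F^*(t)=F(S_0,S_1,S_2)$ evaluated at $(t,z^*(t))$.

Let $\vartheta=\nu^*/u_b$, and let $[\tau_0,\tau_1]$ be a component of $\hat K$. For small $s>0$ and $t\in[\tau_0,\tau_1-s]$, set

$$
\psi(t)=\phi^*(t+s)-\phi^*(t),\qquad\omega(t)=a(t)u_b(t)\big(\vartheta(t+s)-\vartheta(t)\big).
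$$

We have $\vartheta\in[0,1]$, with $\vartheta=1$ where $\phi^*>\beta$ and $\vartheta=0$ where $\phi^*<\beta$. Hence $\omega\psi\ge0$. By (4.10), $|\dot\psi|+|\ddot\psi-\omega|\lesssim s$. Since $au_b$ has a positive lower bound, Lemma 4.3 gives

$$
\int_{\tau_0}^{\tau_1-s}|\vartheta(t+s)-\vartheta(t)|\,\mathrm dt\lesssim s.
$$

Thus $\vartheta$ has bounded variation, and so do $\nu^*=u_b\vartheta$ and $u^*=-\nu^*e$. □

**Theorem 4.9.** *Let Assumptions 4.1 and 4.7 hold. If $\varepsilon$ is sufficiently small and*

$$
\alpha+\|p\|+\|p_w\|_{W^{1,1}(\hat K)}+\|p_r\|_{W^{2,1}(\hat K)}\le\varepsilon,
$$

*then every solution of $(\mathrm P_p^\alpha)$ satisfies*

$$
\|u-u^*\|_1\lesssim\varepsilon^\kappa+\sqrt\alpha+\theta\sqrt\varepsilon.
$$

*Proof.* Put

$$
\ell=\varepsilon+\sqrt\alpha+\theta\sqrt\varepsilon,\qquad\mathcal E=\|\delta z\|_1+\sum_{t\in\Gamma}|\delta z(t)|.
$$

Note that $\alpha\le\ell^2$ and $\theta\varepsilon\le\ell^2$.

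*Step 1: Reduction.* It suffices to show that

$$
\|\delta\nu\|_{L^1(J)}\lesssim\mathcal E+\ell\quad\text{for every component }J\text{ of }\hat K.\tag{4.11}
$$

Indeed, (4.2), (4.3), (4.7) and Lemma 3.2 give $\mathcal E\lesssim\varepsilon^\kappa+(\varepsilon\|\delta u\|_1)^{1/2}$. Then (4.11), (3.5) and (4.3) imply

$$
\|\delta u\|_1\lesssim\varepsilon^\kappa+\ell+(\varepsilon\|\delta u\|_1)^{1/2},
$$

and Young's inequality yields the claim. This step uses only $\alpha+\|p\|\le\varepsilon$.

*Step 2: The equation for $\phi=|\sigma|$.* On $J$, with the $S_i$ evaluated along $z$,

$$
\begin{aligned}
\sigma&=S_0+p_r,\qquad\dot\sigma=S_1+\dot p_r-B^\top p_w,\\
\ddot\sigma&=S_2-MBu-Lp_w-Mp_b+\tfrac{\mathrm d}{\mathrm dt}(\dot p_r-B^\top p_w).
\end{aligned}
$$

The terms containing $p$ are $O(\varepsilon)$ in $L^\infty(J)$ in the first line, and in $L^1(J)$ in the second. Furthermore, $z$ is uniformly bounded, $|\sigma|$ is bounded away from zero, and $F$ is affine in its last argument. By (4.9) and (4.10),

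$$
|\dot\phi-\dot\phi^*|\lesssim|\delta z|+\varepsilon,\qquad\|\ddot\phi-\ddot\phi^*-a\,\delta\nu\|_{L^1(J)}\lesssim\mathcal E+\varepsilon.\tag{4.12}
$$

*Step 3: Comparison.* Extend $\nu^*|_J$ to $\mathbb R$ by its one-sided limits at the endpoints. Let $\mu$ be its convolution with a standard mollifier supported in $[-\ell,\ell]$. By Lemma 4.8,

$$
\|\mu-\nu^*\|_{L^1(J)}\lesssim\ell,\qquad\|\dot\mu\|_{L^\infty(J)}+\|\ddot\mu\|_{L^1(J)}\lesssim1/\ell.\tag{4.13}
$$

Define

$$
\psi=\phi-\phi^*-\alpha\mu,\qquad\omega=\begin{cases}a\,\delta\nu&\text{where }|\delta\nu|\ge|\nu^*-\mu|,\\0&\text{elsewhere.}\end{cases}\tag{4.14}
$$

By (3.3), $\delta\nu\,\psi\ge\alpha\,\delta\nu\,(\delta\nu+\nu^*-\mu)$. Hence $\omega\psi\ge0$. From (4.12) and (4.13) we get

$$
\|\omega-a\,\delta\nu\|_{L^1(J)}\lesssim\ell,\qquad\|\ddot\psi-\omega\|_{L^1(J)}+\sum_{t\in\Gamma\cap J}|\dot\psi(t)|\lesssim\mathcal E+\ell.\tag{4.15}
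$$

If both endpoints of $J$ belong to $\Gamma$, Lemma 4.3 gives (4.11).

Otherwise $\theta=1$ and $T\in J$. Then $g(T)^\top Z(B\,\delta u)(T)=0$, so (4.5) and continuity give $|\psi(T)|\lesssim\varepsilon$. Subtract

$$
\psi(T)\max\{0,1-(T-t)/\ell\}^2\tag{4.16}
$$

from $\psi$, and replace $\omega$ by zero on $[T-\ell,T]$. The sign condition is preserved. The left-hand sides in (4.15) change by $O(\ell+\varepsilon/\ell)=O(\ell)$. The modified $\psi$ vanishes at $T$, so Lemma 4.3 again gives (4.11). □

## 5. Discretization

In this section $u_b$ is constant, as in [16, Sect. 5]. Let $h=T/N$ and $t_j=jh$, and write $A_j=A(t_j)$, and similarly for the other data. The Euler discretization of (P) is

$$
\begin{aligned}
\text{Minimize}\quad&\tfrac12x_N^\top Qx_N+q^\top x_N+h\sum_{j=0}^{N-1}\Big\{\tfrac12x_j^\top W_jx_j+w_j^\top x_j+r_j^\top u_j+\tfrac\alpha2|u_j|^2+\beta|u_j|\Big\}\\
\text{such that}\quad&x_{j+1}=x_j+h(A_jx_j+B_ju_j+b_j),\quad|u_j|\le u_b\quad(0\le j<N),
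\end{aligned}\tag{P$_h$}
$$

with $x_0$ given. A solution exists by compactness. Each $u_j$ satisfies (3.1) with $\sigma(t)$ replaced by $\sigma_j$, where

$$
\sigma_j=B_j^\top\lambda_{j+1}+r_j,\qquad\lambda_j=\lambda_{j+1}+h(A_j^\top\lambda_{j+1}+W_jx_j+w_j),\qquad\lambda_N=Qx_N+q.
$$

Let $x_h^\alpha,\lambda_h^\alpha$ be the piecewise linear interpolants, and let $u_h^\alpha=u_j$ and $\sigma_h^\alpha=\sigma_j$ on $[t_j,t_{j+1})$. We drop the indices $h,\alpha$ in the proofs.

By the discrete Gronwall lemma, $z=(x,\lambda)$ is uniformly bounded and uniformly Lipschitz. As observed in [16, Sect. 5], these functions solve $(\mathrm P_p^\alpha)$ with $p_q=0$ and

$$
p_b=\dot x-Ax-Bu-b,\qquad p_w=-\dot\lambda-A^\top\lambda-Wx-w,\qquad p_r=\sigma-B^\top\lambda-r,
$$

and Lipschitz continuity gives $\|p\|\lesssim h$.

This perturbation is too rough for Theorem 4.9, so we carry out the comparison on the grid. For a sequence $\xi$, write $D\xi_j=(\xi_j-\xi_{j-1})/h$ and $\Delta\xi_j=(D\xi_{j+1}-D\xi_j)/h$.

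**Lemma 5.1.** *Let $\psi_{j_0},\dots,\psi_{j_1}\in\mathbb R$, and let $\omega_j\psi_j\ge0$ for $j_0<j<j_1$. Then*

$$
h\sum_{j_0<j<j_1}|\omega_j|\le h\sum_{j_0<j<j_1}|\Delta\psi_j-\omega_j|+\operatorname{sgn}(\psi_{j_1})D\psi_{j_1}-\operatorname{sgn}(\psi_{j_0})D\psi_{j_0+1}.
$$

*Proof.* Put $s_j=\operatorname{sgn}\omega_j$ at interior indices with $\psi_j=0$, and $s_j=\operatorname{sgn}\psi_j$ otherwise. Then $|\omega_j|\le|\Delta\psi_j-\omega_j|+s_j\Delta\psi_j$, and

$$
h\sum_{j_0<j<j_1}s_j\Delta\psi_j=s_{j_1}D\psi_{j_1}-s_{j_0}D\psi_{j_0+1}-\sum_{j_0<j\le j_1}(s_j-s_{j-1})D\psi_j.
$$

Every term of the last sum is nonnegative, since $s_j$ is a subgradient of $|\cdot|$ at $\psi_j$. □

**Theorem 5.2.** *Let Assumption 4.1 hold, let $u_b$ be constant, and let $\alpha+h$ be sufficiently small. Then every solution of $(\mathrm P_h)$ satisfies the estimates (4.3) with $\varepsilon$ replaced by $\alpha+h$. If Assumption 4.7 holds as well, then*

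$$
\|u_h^\alpha-u^*\|_1\lesssim(\alpha+h)^\kappa+\sqrt\alpha+\theta\sqrt h.\tag{5.1}
$$

*Proof.* Choose $\varepsilon=c(\alpha+h)$ with a constant $c\ge1$ such that $\alpha+\|p\|\le\varepsilon$. The first assertion follows from Theorem 4.6. For the second, it suffices to verify (4.11), with $\ell$ and $\mathcal E$ defined as before. Note that $h\le\ell$.

Fix a component $J$. Let $j_0$ and $j_1$ be the first and last index in $\{0,\dots,N-1\}$ with $t_j\in J$. The corresponding nodes lie within distance $h$ of the endpoints of $J$. Below, first differences are taken for $j_0<j\le j_1$. Second differences and sums are taken for $j_0<j<j_1$.

*Step 1: Differences of $\sigma_j$.* The discrete adjoint equation gives

$$
D\sigma_j=L^h(t_j)\lambda_{j+1}-M^h(t_j)x_j+\gamma^h(t_j),\tag{5.2}
$$

where, for $t-h,t\in J$,

$$
\begin{aligned}
L^h(t)&=h^{-1}\big(B(t)-B(t-h)\big)^\top-B(t-h)^\top A(t)^\top,\\
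M^h(t)&=B(t-h)^\top W(t),\\
\gamma^h(t)&=h^{-1}\big(r(t)-r(t-h)\big)-B(t-h)^\top w(t).
\end{aligned}
$$

By Assumption 4.7, these functions differ from $L,M,\gamma\in C^{1,1}$ by $O(h)$ in $W^{1,\infty}$. Take one more difference in (5.2) and insert the discrete state and adjoint equations. With $z_j=z(t_j)$, we obtain

$$
\begin{aligned}
\sigma_j&=S_0(t_j,z_j)+O(h),\qquad D\sigma_j=S_1(t_j,z_j)+O(h),\\
\Delta\sigma_j&=S_2(t_j,z_j)-M_jB_ju_j+O(h).
\end{aligned}\tag{5.3}
$$

In particular, $D\sigma_j$ and $\Delta\sigma_j$ are bounded.

By (3.8), $\phi_j=|\sigma_j|$ is bounded away from zero. Expand the Euclidean norm at $\sigma_j$ to second order. At $\sigma_{j\pm1}$ the remainder is $O(h^3)$, and $D\sigma_{j+1}=D\sigma_j+O(h)$. Therefore

$$
D\phi_j=V(\sigma_j,D\sigma_j)+O(h),\qquad\Delta\phi_j=F(\sigma_j,D\sigma_j,\Delta\sigma_j)+O(h).
$$

Together with (5.3), (4.8) and (4.9), this gives

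$$
\begin{aligned}
D\phi_j&=\dot\phi^*(t_j)+O\big(h+|\delta z(t_j)|\big),\\
\Delta\phi_j&=a(t_j)|u_j|+F^*(t_j)+O\big(h+|\delta z(t_j)|\big).
\end{aligned}\tag{5.4}
$$

*Step 2: Differences of $\phi_j^*=\phi^*(t_j)$.* Choose the representative of $\nu^*|_J$ that is right-continuous, and left-continuous at the right endpoint. By passing to limits, the inequality in (3.2) holds for the reference solution at every point of $J$. Hence (3.3) holds at the nodes $t_{j_0},\dots,t_{j_1}$.

Extend $\nu^*|_J$ and define $\mu$ as in (4.13). Let $v_j$ be the variation of the extension on $[t_j-\ell,t_j+\ell]$. Each point lies in at most $3\ell/h$ of these intervals, so

$$
h\sum_jv_j\lesssim\ell,\qquad|\mu(t_j)-\nu^*(t_j)|\le v_j.\tag{5.5}
$$

A second difference is the average of the second derivative against a normalized hat function. Thus (4.10) and (4.13) give

$$
\begin{gathered}
D\phi_j^*=\dot\phi^*(t_j)+O(h),\qquad\Delta\phi_j^*=a(t_j)\nu^*(t_j)+F^*(t_j)+O(h+v_j),\\
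\max_j|D\mu_j|+h\sum_j|\Delta\mu_j|\lesssim1/\ell.
\end{gathered}\tag{5.6}
$$

*Step 3: Comparison.* Define $\psi_j$ and $\omega_j$ by evaluating (4.14) at $t_j$. As before, $\omega_j\psi_j\ge0$. Since $\delta z$ is uniformly Lipschitz, $h\sum_j|\delta z(t_j)|\lesssim\mathcal E+h$. Hence (5.4)–(5.6) and $\alpha/\ell\le\ell$ imply

$$
h\sum_j|\omega_j-a(t_j)\delta\nu(t_j)|\lesssim\ell,\qquad h\sum_j|\Delta\psi_j-\omega_j|\lesssim\mathcal E+\ell.
$$

They also give $|D\psi_j|\lesssim|\delta z(t_j)|+\ell$. So the boundary term in Lemma 5.1 is $O(\mathcal E+\ell)$ at each endpoint of $J$ that belongs to $\Gamma$.

If $\theta=1$ and $T\in J$, then $j_1=N-1$. Letting $t\to T$ in (4.5) shows that $|\psi_{N-1}|\lesssim\varepsilon$. We apply the modification (4.16) with $T$ replaced by $t_{N-1}$, and set $\omega_j=0$ for $t_j\ge t_{N-1}-\ell$. This preserves the sign condition, changes both sums by $O(\ell+\varepsilon/\ell)=O(\ell)$, and removes the right boundary term.

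In either case, Lemma 5.1 yields $h\sum_j|\delta\nu(t_j)|\lesssim\mathcal E+\ell$. On $[t_j,t_{j+1})$ we have $|\delta\nu|\le|\delta\nu(t_j)|+v_j$. These cells cover $J$ up to a set of measure at most $3h$. With (5.5), this proves (4.11). □

**Corollary 5.3.** *Let $B,r\in C^{2,1}(I)$ and $A,W,w\in C^{1,1}(I)$, and let $u_b$ be constant. Suppose that*

- *(i) $W(t)B(t)\sigma^*(t)\ne0$ whenever $|\sigma^*(t)|=\beta$;*
- *(ii) $QB(T)\sigma^*(T)\ne0$ if $|\sigma^*(T)|=\beta$.*

*Then, for sufficiently small $\alpha+h$,*

$$
\|\sigma_h^\alpha-\sigma^*\|_\infty\lesssim h+\alpha,\qquad\|u_h^\alpha-u^*\|_1+\|u_h^\alpha-u^*\|_2^2\lesssim h+\sqrt\alpha.
$$

*Without (ii), the first estimate remains true, and the second holds with $\sqrt h+\sqrt\alpha$ on the right. Conditions (i) and (ii) hold if $B(t)^\top W(t)B(t)$ is positive definite for all $t$ and $B(T)^\top QB(T)$ is positive definite.*

*Proof.* Take $K=\{t:\ ||\sigma^*(t)|-\beta|\le\tau_0\}$. By compactness, Assumption 4.1(b) holds for small $\tau_0>0$. Assumption 4.1(a) holds with $\kappa=1$ and $C=T/\tau_0$. Under (ii), we have $\theta=0$ for small $\tau_0$. Now apply Theorem 5.2 and $\|\delta u\|_2^2\le2u_b\|\delta u\|_1$. The last assertion follows from $\beta>0$. □

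**Remark 5.4.** Under the assumptions of Corollary 5.3, the choice $\alpha=O(h^2)$ gives first-order convergence of the controls. The choice $\alpha=ch$, which suits the bang-bang setting of [16], may give only order $1/2$; see Example 6.2.

## 6. Examples

In the first three examples, $\beta=u_b=1$ and $A=0$.

**Example 6.1 (Arbitrary singular sets).** Let $n=m=2$, $B=W=Q=\mathrm{Id}$ and $b=w=q=x_0=0$. Choose smooth functions $\varphi\ge0$ and $0\le\nu^*\le1$ with $\varphi\,(1-\nu^*)=0$. Put $e(t)=(\cos t,\sin t)^\top$ and $u^*=-\nu^*e$. Compute $x^*$ and $\lambda^*$ from $u^*$, and set $r=(1+\varphi)e-\lambda^*$.

Then $\sigma^*=(1+\varphi)e$, so $u^*$ is optimal and Corollary 5.3 applies. The set $\{|\sigma^*|=1\}=\{\varphi=0\}$ can be any closed subset of $I$. In particular, there may be infinitely many singular arcs. For $\varphi(t)=t^{2k}$, condition (1.1) holds only with $\kappa\le1/(2k)$, while Corollary 5.3 gives order one for $\alpha=0$.

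**Example 6.2 (Sharpness).** Let $n=m=1$, $T=2$, $B=W=Q=1$, $w=q=0$, $r=-1$, $b=-1/2$ and $x_0=1/2$. Then

$$
u^*=\tfrac12\mathbf 1_{[1,2]},\qquad x^*=\tfrac12(1-t)_+,\qquad\lambda^*=\tfrac14(1-t)_+^2,\qquad\sigma^*=\lambda^*-1.
$$

Our assumptions hold with $K=I$, $\kappa=1$ and $\theta=0$. For odd $N$, the jump of $u^*$ lies at the midpoint of a cell, so $\|u_h^\alpha-u^*\|_1\ge h/4$.

Now let $p=0$, and let $\alpha>0$ be small. Then $\sigma<0$ and $u=\operatorname{Proj}_{[0,1]}(-\lambda/\alpha)$. By Theorem 4.6, $|\dot\lambda|=|x|\lesssim\sqrt\alpha$ for $|t-1|\le\sqrt\alpha$. Hence there is $c>0$ with

$$
|u(t)-u(1)|\le\tfrac18\quad\text{for }|t-1|\le c\sqrt\alpha.
$$

The value $u(1)$ has distance at least $1/4$ from one of $0$ and $1/2$. On the corresponding half of this interval, $\delta u$ has a fixed sign and $|\delta u|\ge1/8$. Consequently,

$$
\|\delta u\|_1\ge\|\delta x\|_\infty\ge c\sqrt\alpha/16.
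$$

The same argument applies to $(\mathrm P_h)$ if $h\lesssim\alpha$, because $|u_j-u_{j-1}|\le h|x_j|/\alpha$.

By Theorem 4.9, $u\ge1/4$ at some point of $[1,2]$, and there $|\delta\sigma|=|\lambda|\ge\alpha/4$. Thus the orders $\alpha$ for the switching function, $\sqrt\alpha$ for the state and the control, and $h$ for the control cannot be improved.

Finally, for $k\in\mathbb N$, the control $u=u^*+\frac14\sin(2\pi kt)\mathbf 1_{[1,2]}$ solves $(\mathrm P_p^0)$ with $p=(0,0,0,-Z(u-u^*))$. Here $\|p\|\to0$ as $k\to\infty$, whereas $\|u-u^*\|_1=1/(2\pi)$. So $I\setminus K$ cannot be replaced by $I$ in Theorem 4.6.

**Example 6.3 (The terminal condition).** Let $n=m=1$, $T=1$, $B=W=w=1$, $Q=q=x_0=0$, $b=-1/2$ and $r(t)=t-2$. Then $u^*\equiv1/2$, $x^*\equiv0$ and $\sigma^*\equiv-1$. Condition (i) of Corollary 5.3 holds, and (ii) fails.

For $\alpha=0$, put $d=\|u_h^0-u^*\|_1$. Then $|x_i|\le d$ and

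$$
\sigma_j=-1-h+h\sum_{i=j+1}^{N-1}x_i.
$$

Thus $\sigma_j<-1$ and $u_j=1$ whenever $(N-1-j)d<1$. It follows that $d>0$ and $d\ge\frac h2\min\{N,1/d\}$. Hence $d\ge\min\{1/2,\sqrt{h/2}\}$, and the term $\theta\sqrt h$ in (5.1) is necessary.

**Example 6.4 (The case $\beta=0$).** Let $\beta=0$, $m=2$, $T=2$, $u_b=1$ and $r(t)=(t-1,0)^\top$, and let $W,Q,w,q$ vanish. Then $\sigma^*=r$ satisfies (1.1) with $\kappa=1$. For $\alpha=0$ and $p_r=(0,\varepsilon)^\top$,

$$
\|\delta u\|_1\ge\int_0^2\frac{\varepsilon\,\mathrm dt}{\sqrt{(t-1)^2+\varepsilon^2}}=2\varepsilon\operatorname{arsinh}(1/\varepsilon).
$$

So already (1.2) requires $\beta>0$ in general. In [16], this restriction enters through Lemma 4.8.

## 7. Conclusions and outlook

For $\beta>0$ and sufficiently smooth data, the measure condition of [16] can be dropped on any compact set on which $WB\sigma^*\ne0$. Under the assumptions of Corollary 5.3, the Euler scheme with $\alpha=O(h^2)$ converges with order one for every switching structure.

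The results give no improvement when $WB\equiv0$, as for purely terminal costs, and they do not cover singular arcs of higher order. On such arcs the control first appears in a higher derivative of $|\sigma^*|$, and a substitute for Lemma 4.3 would be needed.
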